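# Double Sparse Regression: Optimal Signal Detection, Explained Variance, and Nested Groups of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to detect, rather than estimate, a regression vector with $s$ nonzero entries confined to $s_g$ of $d$ groups of size $b$. For Gaussian designs with known, well-conditioned covariance, the answer is governed by
$$\rho\asymp s_g\ell+s\log\big(1+s_g\sqrt{b\ell}/s\big),\qquad \ell=\log(1+d/s_g^2),$$
for all values of the four parameters. The proportion of explained variance has minimax rate $(n^{-1/2}+\rho/n)\wedge1$. Both statements are the two-level case of a theorem for groups nested to any depth $L$. There $\rho$ is read off from a scalar differential equation, and the upper and lower bounds match up to constants that do not depend on $L$. This uniformity exposes a critical regime in which $\rho\asymp\sqrt{p/L}$ for $p$ covariates, although no bounded number of levels improves on the unstructured order $\sqrt p$. The upper bounds rest on a linear-time screening rule.

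## 1 Introduction

Suppose that we observe
$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \varepsilon\sim N(0,\sigma^2I_n).\tag{1}$$
The $p=db$ covariates form $d$ known groups of size $b$, and $\beta$ has at most $s$ nonzero entries, which lie in at most $s_g$ groups. This is the *double sparse regression* of Cai, Zhang and Zhou [1]. Their work, sharpened in [2, 3], shows that the cost of estimating $\beta$ is
$$s_g\log(d/s_g)+s\log(es_gb/s).\tag{2}$$

In the genetic studies that motivate this model, two questions come before the estimation of $\beta$. Is there any signal? And what is the heritability
$$\eta=\frac{\beta^\top\Sigma\beta}{\beta^\top\Sigma\beta+\sigma^2},$$
where $\Sigma$ is the covariance of the covariates? We show that for both questions (2) is replaced by
$$\rho\asymp s_g\ell+s\log\Big(1+\frac{s_g\sqrt{b\ell}}{s}\Big),\qquad \ell=\log\Big(1+\frac d{s_g^2}\Big).\tag{3}$$

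Knowing the groups saves at most a logarithmic factor in estimation. In (3) the saving can be polynomial. For $s_g=1$ and $s=b=d$ we get $\rho\asymp\sqrt{b\log b}$, whereas estimation, or detection without the groups, costs order $b$. On the other hand, when $s_g\ge\sqrt d$, formula (3) reduces to the unstructured rate $s\log(1+\sqrt p/s)$.

### 1.1 Nested Sparsity Models

Variants lie in genes and genes lie in pathways, so it is natural to allow $L$ nested partitions. Suppose that at most $s_j$ of the $p_j$ groups at level $j$ are active, the last level consisting of single coordinates, with $s_L=s$. Put $t_0=0$ and $t_j=\log(p_j/s_j)$, and let $h(t)=s_j$ on $(t_{j-1},t_j]$. We prove that detection at significance level $e^{-a}$ costs $u(t_L)+\sqrt{s\,u(t_L)}$, where
$$u'(t)=h(t)\big(1-e^{-u(t)/h(t)}\big),\qquad u(0)=a.\tag{4}$$
Without the factor in parentheses, (4) would integrate to the entropy terms that appear in (2).

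The constants in our bounds are free of $L$. This is the main difficulty, since an argument that loses a fixed factor at each level cannot achieve it. It also matters for the answer. If $s_j=\sqrt{p_j}$ at every level, the cost is $\sqrt{p/L}$, and the whole gain comes from the accumulation of second-order terms in (4).

### 1.2 Optimality and Related Literature

Earlier work on double sparsity concerns estimation, coordinate-wise inference and support recovery [1–4]. For $L=1$, the detection and quadratic functional rates are known in the sequence model [5, 6], and regression is treated in [7–9].

The closest results with two levels are in the sequence model. Kotekal and Gao [10] treat sparse additive models, which contain the case $s=s_gb$ of (3). The change point rate of Liu, Gao and Samworth [11] has the form of the case $s_g=1$. Submatrices, paths and other families of supports are studied in [12–14], mostly for signals with a prescribed minimal height. We have found neither (3) in general nor a result that is uniform in the depth.

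Several of our tools are borrowed. The lower bound uses the classical second moment method, and the reduction of regression to a sequence model uses a statistic from [7]. Our scores follow the likelihood recursion of a hidden Markov tree [15]. Ehrhard's inequality [16] was applied to lower tails of convex functions in [17]. The critical factor $L^{-1/2}$ is akin to the marginal relevance of disorder in hierarchical pinning models [18].

The new step is to propagate the signal up the tree in the increasing convex order. This handles arbitrary magnitudes and uneven branching without losing a factor at each level.

### 1.3 Organization of the Paper

Section 2 presents the screening rule and outlines its analysis. Section 3 gives the matching bounds for regression, and Section 4 discusses their scope. The proofs are in Section 5, and three technical lemmas are in the Appendix.

## 2 Screening in the Sequence Model

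### 2.1 Notation and Preliminaries

The letters $C,c$ denote absolute positive constants, and $\asymp$ hides only such constants unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and $x\wedge x'$ for a minimum. For $\pi\in(0,1]$, let
$$\psi_\pi(x)=\log(1-\pi+\pi e^x).$$
This function is convex and increasing and vanishes at $0$, so it is superadditive on $[0,\infty)$. Moreover,
$$\pi\le\psi_\pi'(x)\le 1\wedge\pi e^x\qquad(x\ge0).\tag{5}$$

The coordinates are the leaves of a tree with levels $0,\dots,L$. Each node at level $j-1$ has $b_j$ children, so $p_j=b_1\cdots b_j$ and $p=p_L$. A node counts as its own ancestor. It is *active* for a vector if the vector is nonzero on some leaf below it.

**Definition 1 (Nested sparsity).** Let $s_0=1$, let $s_1,\dots,s_L$ be integers with $s_{j-1}\le s_j\le b_js_{j-1}$, and put $s=s_L$. The class $\mathcal F$ consists of the vectors with at most $s_j$ active nodes at level $j$, for every $j$.

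Any list of budgets can be tightened to satisfy these inequalities without changing the class. Double sparsity is the case $(b_1,b_2)=(d,b)$ and $(s_1,s_2)=(s_g,s)$.

**Definition 2 (Detection complexity).** Put $k_j=s_j/s_{j-1}$ and $\pi_j=k_j/b_j$. For $a\ge1$, define $x_0,\dots,x_L$ and $\rho_a$ by
$$x_0=a,\qquad k_j\psi_{\pi_j}(x_j)=x_{j-1},\qquad \rho_a=s\big(x_L+\sqrt{x_L}\big).\tag{6}$$

Under (4), the quantity $e^{u/s_j}-1$ is proportional to $e^t$ on $(t_{j-1},t_j]$, an interval of length $\log(1/\pi_j)$. Hence
$$u(t_j)=u_j:=s_jx_j,\qquad \rho_a=u_L+\sqrt{su_L}\ge a.$$

**Proposition 1 (Explicit values).**

1. For double sparsity, $\rho_1$ has the order given in (3).
2. If $s_j=\sqrt{p_j}$ and $b_j\ge4$ for all $j$, then $\rho_1\asymp\sqrt{p/L}$.
3. Let $b_j=b$ and $k_j=k\ge2$ for all $j$. Up to constants depending on $b$ and $k$, we have $\rho_1\asymp\sqrt p$ if $k>\sqrt b$, and $\rho_1\asymp s$ if $k<\sqrt b$.

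### 2.2 The Screening Rule and Its Guarantee

In this section we observe $z=\theta+\xi$, with $\theta\in\mathcal F$ and $\xi\sim N(0,I_p)$. Fix $a\ge1$.

**Step 0 (Thinning).** Append independent $N(0,1)$ coordinates so as to double $b_L$. Going down from the root, keep a level only if its $t_j$ exceeds that of the last kept level by at least $\log2$. The leaves are always kept. Relabel the levels and recompute (6). Now $\pi_j\le1/2$ for all $j$.

**Step 1 (Schedule).** Put
$$c_0=e^{-100}/32,\qquad R_L=8/c_0,\qquad \gamma=(1\wedge\sqrt{x_L})/8,\qquad v_L=4\gamma^2.$$
For $j=L,\dots,1$, put $\tau_j=x_j\wedge\log(1/\pi_j)$ and $v_{j-1}=k_j\pi_j(v_j\wedge1)$. Call level $j$ a *checkpoint* if $R_jx_j\ge100$, and set
$$(R_{j-1},q_j)=\begin{cases}\big(R_j,\ \pi_je^{-v_j-2}\big)&\text{at a checkpoint},\\ \big(R_j(1+c_0R_jx_j),\ \pi_je^{-v_j}\big)&\text{otherwise}.\end{cases}$$
By (5), (6) and induction, $v_j\le x_j$ for all $j$.

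**Step 2 (Scores).** For a leaf $i$, and for a node $\nu$ at level $j-1$, let
$$Z_i=\gamma z_i^2+\tfrac12\log(1-2\gamma),\qquad Z_\nu=\sum_{\omega\text{ child of }\nu}\psi_{q_j}(Z_\omega).$$

**Step 3 (Pruning).** A node $\nu$ at a checkpoint $j$ *fails* if $Z_\nu\le\tau_j+2$. Let $\hat S$ be the set of original coordinates that have no failing ancestor.

The rule takes $O(p+L)$ operations.

**Theorem 1 (Screening).** For every tree, every $a\ge1$ and every $\theta\in\mathcal F$,
$$\mathbb E\|\theta_{\hat S^c}\|^2\le C\rho_a,\qquad \mathbb E|\hat S|\le C\rho_a^2/a.$$

**Remark 1 (Interpretation).** Neither bound depends on the size of $\theta$. A chi-square test at level $e^{-a}$ on $N$ coordinates needs signal energy of order $\sqrt{aN}+a$. For $N=|\hat S|$, this is at most of order $\rho_a$, like the energy lost in screening.

### 2.3 Proof Sketches

Let $Z_j^0$ be the score of a node at level $j$ when $\theta=0$. The response of a parent to a shift in one child is
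$$\phi_j(\delta)=\mathbb E\big[\psi_{q_j}(Z_j^0+\delta)-\psi_{q_j}(Z_j^0)\big].$$
This function is convex and increasing and vanishes at $0$. It can be bounded from below using only three moments.

**Lemma 1 (Null scores).** We have $\mathbb Ee^{Z_j^0}=1$, $\mathbb Ee^{2Z_j^0}\le e^{v_j}$ and $\mathbb EZ_j^0\ge-2v_j$. For $\delta\ge0$,
$$\phi_j(\delta)\ge\begin{cases}\psi_{\pi_j}(\delta-3v_j-2)&\text{at a checkpoint},\\ e^{-2v_j}\psi_{\pi_j}(\delta)&\text{otherwise}.\end{cases}$$

We summarize the signal by deterministic *shifts*. For a leaf $i$, and for a node $\nu$ at level $j-1$, let
$$\delta_i=\gamma\theta_i^2/4,\qquad \delta_\nu=\sum_{\omega\text{ child of }\nu}\phi_j(\delta_\omega).$$
Inactive nodes have shift zero. Put $f_j=2v_j+\tau_j+5$ at checkpoints, and $f_j=0$ at the other levels.

**Lemma 2 (Cost of pruning).** Every node $\nu$ at level $j$ satisfies $\delta_\nu\,\mathbb P(\nu\text{ fails})\le f_j$.

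The next lemma says that a large average shift survives this cost and remains large one level higher.

**Lemma 3 (One level).** Let $m_j=R_jx_j+5v_j$. Then $k_j\phi_j(m_j-f_j)\ge m_{j-1}$ for $1\le j\le L$.

If the pruned part of the signal had much energy, Lemmas 2 and 3 would carry its shift up to the root, which is never pruned. This gives the first bound of Theorem 1. The second holds because the sum of the $x_j$ over the levels without a checkpoint is bounded.

## 3 Testing and Estimation in Regression

**Assumption 1 (Gaussian design).** The rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of $\varepsilon$. The matrix $\Sigma$ is known and, after rescaling, satisfies $I\preceq\Sigma\preceq\kappa I$. The noise level $\sigma>0$ is unknown.

Draw $\zeta_1\sim N(0,2I-\Sigma^{-1})$ and $\zeta_2\sim N(0,2I)$ independently, and form
$$g=\frac{\Sigma^{-1}X^\top y}{\|y\|}+\zeta_1,\qquad z^\pm=\frac{g\pm\zeta_2}2.$$
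Let $\hat S$ be the output of the screening rule applied to $z^+$.

### 3.1 Optimal Rate of Signal Detection

For $\alpha\le1/e$, take $a=\log(1/\alpha)$. Reject the hypothesis $\beta=0$ when
$$T=\|z^-_{\hat S}\|^2-|\hat S|-2\sqrt{a|\hat S|}-2a>0.$$

**Theorem 2 (Upper bound for detection).** Under Assumption 1, this test has level at most $\alpha$ for every $\sigma$. Its power is at least $0.9$ whenever $\beta\in\mathcal F$ and $\eta\ge C\kappa\rho_a/n$.

**Theorem 3 (Lower bound for detection).** Under Assumption 1, every test of level $\alpha\le1/e$ has power at most $\alpha^{1/4}<0.8$ at some $(\beta,\sigma)$ with $\beta\in\mathcal F$ and
$$\eta\ge\frac c\kappa\Big(\frac{\rho_a}n\wedge1\Big).$$

**Remark 2 (Optimality and comparison).** For fixed $\kappa$ and $\eta\le c/\kappa$, the sample complexity of detection has order $\rho_a/\eta$. No condition such as $n\ge s$ is needed.

Both kinds of sparsity matter. Take $s_g=1$, $s=\lceil\log d\rceil$ and $b=s^3$, with $d$ large. Then (3) has order $s\log s$, while either structure alone gives $s^2$. In the critical case of Proposition 1, a test designed for the constraints of only $J$ levels cannot beat the order $\sqrt{p/J}$ on the class those constraints define.

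### 3.2 Optimal Rate for the Explained Variance

Take $a=1$, let $P$ be the coordinate projection onto $\hat S^c$, and put $H=\Sigma-P\Sigma P$. Define $\hat\eta$ by truncating
$$\frac4n\big((z^-)^\top Hz^--\operatorname{tr}H\big)$$
to $[0,1]$.

**Theorem 4 (Minimax rate).** Under Assumption 1, with constants depending only on $\kappa$,
$$\inf_{\tilde\eta}\ \sup_{\beta\in\mathcal F,\ \sigma>0}\mathbb E|\tilde\eta-\eta|\asymp\Big(\frac1{\sqrt n}+\frac{\rho_1}n\Big)\wedge1.$$
The estimator $\hat\eta$ attains this rate.

## 4 Discussions

Equation (4) determines the detection rate for every depth, every list of sparsity budgets and every significance level up to $1/e$. In particular, the second moment lower bound is tight for all these classes, up to a constant free of the depth.

Our design assumption is stronger than that of [1], where $\Sigma$ is unknown. Some knowledge of $\Sigma$ is needed for the rate in Theorem 4, already when $L=1$ [8, 19]. For unequal group sizes, the upper bounds hold after padding with noise, but they need not be sharp.

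The rule uses the budgets $s_j$, and we do not determine the price of adapting to them. Its numerical constants were chosen for short proofs and would have to be recalibrated for use on data.

## 5 Proofs

Sections 5.1–5.4 refer to the thinned tree. We drop the level subscript when it is clear.

### 5.1 Proof of Lemma 1

We use the inequality $\log(1+t)\ge t-2t^2$, valid for $t\ge-1/2$. At a leaf, $\mathbb Ee^{Z^0}=1$, $\mathbb EZ^0\ge-4\gamma^2$, and
$$\mathbb Ee^{2Z^0}=\Big(1+\frac{4\gamma^2}{1-4\gamma}\Big)^{1/2}\le e^{4\gamma^2}.$$

Suppose the moment bounds hold at level $j$, and let $W=e^{Z_j^0}$. Then $e^{Z^0_{j-1}}$ is a product of $b_j$ independent copies of $1+q(W-1)$, so it has mean one. Also
$$b_jq^2\operatorname{Var}W\le k\pi e^{-2v}(e^v-1)\le v_{j-1}.$$
This gives $\mathbb Ee^{2Z^0_{j-1}}\le e^{v_{j-1}}$. Since $q\le1/2$, it also gives $\mathbb EZ^0_{j-1}\ge-2v_{j-1}$.

Two applications of Jensen's inequality show that $\mathbb E\psi_q(Z^0)\le0$ and $\mathbb E\psi_q(Z^0+\delta)\ge\psi_q(\delta-2v)$. At a checkpoint,
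$$q(e^{\delta-2v}-1)\ge\pi(e^{\delta-3v-2}-1),$$
and the first bound on $\phi$ follows.

For the second bound, apply Jensen's inequality under the probability measure with density $W$. Under this measure $W$ has mean at most $e^v$, so
$$\phi'(t)=\mathbb E\Big[W\frac{qe^t}{1-q+qe^tW}\Big]\ge\frac{qe^t}{1-q+qe^{t+v}}\ge e^{-v}\psi_q'(t).$$
Integrate over $[0,\delta]$. Concavity in $q$ gives $\psi_q(\delta)\ge(q/\pi)\psi_\pi(\delta)$, which completes the proof. $\square$

### 5.2 Proof of Lemma 2

Regard the scores as functions of $z$. We claim that for every convex, nondecreasing, Lipschitz function $F$,
$$\mathbb EF\big(Z_\nu(\xi+\theta/2)\big)\ge\mathbb EF\big(Z_\nu(\xi)+\delta_\nu\big).\tag{7}$$
At a leaf, this is Jensen's inequality conditionally on $|\xi_i|$.

Suppose (7) holds for a child $\omega$ of $\nu$. The function $F\circ\psi_q$ is again convex, nondecreasing and Lipschitz. Therefore
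$$\mathbb EF\big(\psi_q(Z_\omega(\xi+\theta/2))\big)\ge\mathbb EF\big(\psi_q(Z^0+\delta_\omega)\big)=\mathbb EF(U+V),$$
where
$$U=\psi_q(Z^0)+\phi(\delta_\omega),\qquad V=\psi_q(Z^0+\delta_\omega)-\psi_q(Z^0)-\phi(\delta_\omega).$$
The variable $V$ has mean zero. It is nondecreasing in $Z^0$, because $\psi_q$ is convex and $\delta_\omega\ge0$. The right derivative $F'(U)$ is also nondecreasing in $Z^0$. Two nondecreasing functions of one random variable have nonnegative covariance, so
$$\mathbb EF(U+V)\ge\mathbb EF(U)+\mathbb E[F'(U)V]\ge\mathbb EF(U).$$
The children's scores are independent. Making this replacement in one summand of $Z_\nu$ at a time, conditionally on the others, proves (7) for $\nu$.

Taking $F(t)=t$ gives $\mathbb EZ_\nu(\xi+\theta/2)\ge\delta_\nu-2v$. Let $\nu$ lie at a checkpoint, and let $r=\mathbb P(\nu\text{ fails})$. We may assume $r>0$, and $r<1$ because the score is continuous and unbounded above. Each score is convex in $z$, so Lemma 5 with $\lambda=\tau+2$ gives
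$$\delta_\nu\le2v+\tau/2+4+\log(1/r).$$
Multiply by $r$ and use $r\log(1/r)\le1$. At the other levels no node fails. $\square$

### 5.3 Proof of Lemma 3

Write $\psi=\psi_\pi$, and recall that $v\le x$ and $R\ge8/c_0$. At a checkpoint, Lemma 1 and Lemma 6(a) give
$$\phi(m_j-f_j)\ge\psi(Rx-\tau-7)\ge R\psi(x)+5\pi(x\wedge1)\ge m_{j-1}/k.$$

At any other level, $x<100/R$. Lemma 1, superadditivity and the bound $5\psi(v)\le\psi(Rx)$ give
$$\phi(m_j)\ge(1-2x)\big(\psi(Rx)+5\psi(v)\big)\ge(1-4x)\psi(Rx)+5\psi(v).$$
By Lemma 6(b) and (5), this is at least $R(1+c_0Rx)\psi(x)+5\pi v\ge m_{j-1}/k$. $\square$

### 5.4 Proof of Theorem 1

**Thinning.** Extend each profile $h$ by the value $s$ beyond $t_L$, and let $\tilde h$ be the profile after Step 0. Let $i<j$ be consecutive kept levels of the original tree. Then $t_{j-1}<t_i+\log2$, so $h(t+\log2)\ge s_j$ for $t>t_i$. Thus $\tilde h(t)\le h(t+\log2)$ for all $t>0$. By Lemma 4, Step 0 multiplies $u_L$ by at most $8$. It therefore suffices to prove the theorem for the thinned tree.

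**Lost energy.** Call a node *cut* if it has a failing ancestor. With sums over the nodes at level $j$, put
$$\Delta_j=\mathbb E\sum_\nu\delta_\nu1\{\nu\text{ is cut}\},\qquad \Delta_j^-=\mathbb E\sum_\nu\delta_\nu1\{\text{the parent of }\nu\text{ is cut}\}.$$
At most $s_j$ shifts at level $j$ are nonzero, so Lemma 2 gives $\Delta_j^-\ge\Delta_j-s_jf_j$. Now apply Jensen's inequality, jointly over the randomness and over a fixed set of $s_j$ nodes containing the active ones:
$$\Delta_{j-1}=\mathbb E\sum_\nu\phi_j\big(\delta_\nu1\{\text{the parent of }\nu\text{ is cut}\}\big)\ge s_j\phi_j(\Delta_j^-/s_j).$$
By Lemma 3, the inequality $\Delta_j\ge s_jm_j$ implies $\Delta_{j-1}\ge s_{j-1}m_{j-1}$. But $\Delta_0=0<m_0$. Hence $\Delta_L<sm_L$, and
$$\mathbb E\|\theta_{\hat S^c}\|^2=\frac{4\Delta_L}\gamma\le\frac{4(R_L+5)sx_L}\gamma\le C\rho_a.$$

**Size.** At a level without a checkpoint,
$$\frac1{R_j}-\frac1{R_{j-1}}=\frac{c_0x_j}{1+c_0R_jx_j}\ge\frac{c_0x_j}2.$$
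Since $R$ does not change at checkpoints, summing gives
$$\sum_{j\text{ not a checkpoint}}x_j\le\frac2{c_0R_L}=\frac14.\tag{8}$$
By (5) and (6), at every level,
$$\frac{u_{j-1}}{u_j}=\frac{\psi_{\pi_j}(x_j)}{x_j}\le\pi_je^{\tau_j}\le1.\tag{9}$$
At a level without a checkpoint, this ratio is at most $e^{1/4}/2<2/3$.

Fix a leaf with ancestors $\nu_0,\dots,\nu_L$. Let $E_j$ be the event that none of $\nu_{j+1},\dots,\nu_L$ fails. Under $\theta=0$, define
$$N_j=\max\big\{\mathbb P_0(E_j),\ \mathbb E_0[e^{Z_{\nu_j}}1_{E_j}]\big\},$$
so that $N_L=1$. The siblings of $\nu_j$ contribute independent factors of mean one to $e^{Z_{\nu_{j-1}}}$. Hence
$$\mathbb E_0[e^{Z_{\nu_{j-1}}}1_{E_{j-1}}]=(1-q_j)\mathbb P_0(E_{j-1})+q_j\mathbb E_0[e^{Z_{\nu_j}}1_{E_{j-1}}].$$
If $j$ is not a checkpoint, then $E_{j-1}=E_j$ and $N_{j-1}\le N_j$. At a checkpoint, Markov's inequality gives $\mathbb P_0(E_{j-1})\le e^{-\tau_j-2}N_j$. Since $\pi_j\le e^{-\tau_j}$,
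$$N_{j-1}\le(e^{-\tau_j-2}+q_j)N_j\le\tfrac12e^{-\tau_j}N_j.$$

Let $n_i$ count the checkpoints $j>i$, and let $n_i'$ count the levels $1\le j\le i$ that are not checkpoints. By (8) and (9),
$$N_i\le e^{1/4}2^{-n_i}\prod_{j>i}e^{-\tau_j}\le e^{1/4}2^{-n_i}\,\frac{u_L}{u_i}\cdot\frac{s\,p_i}{p\,s_i},\qquad u_i\ge a(3/2)^{n_i'}.$$

Return to a general $\theta\in\mathcal F$, and count the root as active. At most $s_ip/p_i$ leaves have their deepest active ancestor at level $i$. For such a leaf, $E_i$ depends only on pure noise, so the leaf is retained with probability at most $N_i$. Therefore
$$\mathbb E|\hat S|\le e^{1/4}\frac{su_L}a\sum_{i=0}^L2^{-n_i}(2/3)^{n_i'}.$$
The values $n_i$ are distinct over the checkpoints $i$. The values $n_i'$ are distinct and positive over the other levels $i\ge1$. The sum is thus at most $1+2+2$. Finally, $su_L\le\rho_a^2$. $\square$

### 5.5 Proof of Theorem 2

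Put $V=\beta^\top\Sigma\beta+\sigma^2$. Given $y$, the rows of $X$ are independent, with laws $N(y_i\Sigma\beta/V,\ \Sigma-\Sigma\beta\beta^\top\Sigma/V)$. Hence
$$g\mid y\sim N\big(2\theta,\ 2I-\beta\beta^\top/V\big),\qquad \theta=\frac{\|y\|}{2V}\beta\in\mathcal F.$$
Call the law with covariance $2I$ and the same mean the *ideal* law. Under it, $z^+$ and $z^-$ are independent $N(\theta,I)$ vectors. The two laws agree when $\beta=0$. In general $\|\beta\|^2\le V$, so the actual density is at most $\sqrt2$ times the ideal one. With $\chi=\|y\|^2/V\sim\chi_n^2$, we have
$$\theta^\top\Sigma\theta=\frac{\chi\eta}4,\qquad \frac{\chi\eta}{4\kappa}\le\|\theta\|^2\le\frac\chi4.\tag{10}$$

For the level, condition on $\hat S$ and use $\mathbb P(\chi_N^2>N+2\sqrt{aN}+2a)\le e^{-a}$ [20, Lemma 1].

For the power, work first under the ideal law. Given $\hat S$, the variable $\|z^-_{\hat S}\|^2-|\hat S|$ has mean $\|\theta_{\hat S}\|^2$ and variance $2|\hat S|+4\|\theta_{\hat S}\|^2$. Theorem 1 and $a\le\rho_a$ give
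$$\mathbb E\big|T-\|\theta\|^2\big|\le C\rho_a+2\|\theta\|.$$
Under the actual law, Markov's inequality then yields
$$\mathbb P(T\le0\mid y)\le\sqrt2\,\frac{C\rho_a+2\|\theta\|}{\|\theta\|^2}.$$
Suppose $\eta\ge C'\kappa\rho_a/n$. Then $n\ge C'$. By Chebyshev's inequality and (10), $\|\theta\|^2\ge C'\rho_a/8$ with probability at least $1-8/n$. A large absolute constant $C'$ gives power $0.9$. $\square$

### 5.6 Proof of Theorem 3

**Integer branching.** Put $\bar s_0=1$, $\bar k_j=b_j\wedge\lfloor s_j/\bar s_{j-1}\rfloor$ and $\bar s_j=\bar k_j\bar s_{j-1}$. By induction, $\bar k_j\ge1$ and $s_j/2\le\bar s_j\le s_j$.

Let bars denote the quantities associated with these budgets. Then $t_j\le\bar t_j\le t_j+\log2$, and consequently $h(t)\le2\bar h(t+\log2)$. Lemma 4 gives $\bar u_L\ge u_L/8$, so $\bar\rho_a\ge\rho_a/8$.

**The prior.** Select the root. Let each selected node at level $j-1$ independently select $\bar k_j$ of its children, uniformly without replacement. For two independent draws, let $O_j$ be the number of nodes at level $j$ selected in both.

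Given $O_{j-1}$, the count $O_j$ is a sum of $O_{j-1}$ independent hypergeometric variables. The moment generating function of each is at most that of the corresponding binomial law $\mathrm{Bin}(\bar k_j,\bar\pi_j)$ [21, Theorem 4]. By (6),
$$\mathbb E[e^{\bar x_jO_j}\mid O_{j-1}]\le e^{\bar x_{j-1}O_{j-1}},\qquad\text{so}\qquad\mathbb Ee^{\bar x_LO_L}\le e^a.\tag{11}$$

Give the selected leaves the values $\pm\mu$ with independent uniform signs, where
$$3n\kappa\mu^2=\tfrac12\max\{\bar x_L,\sqrt{\bar x_L}\}\wedge\frac n{\bar s_L}.$$
Then $\beta\in\mathcal F$ and $\beta^\top\Sigma\beta\le1/3$. Set $\sigma^2=1-\beta^\top\Sigma\beta$. Every draw satisfies
$$\eta\ge\bar s_L\mu^2\ge\frac c\kappa\Big(\frac{\rho_a}n\wedge1\Big).$$

**The second moment.** Let $\Lambda$ be the likelihood ratio of this mixture against $(\beta,\sigma)=(0,1)$. After whitening the covariates, one observation has covariance $I+A$, where
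$$A=\begin{pmatrix}0&\beta^\top\Sigma^{1/2}\\ \Sigma^{1/2}\beta&0\end{pmatrix}.$$
For two such laws, the null expectation of the product of their likelihood ratios is the Gaussian integral $\det(I-AA')^{-1/2}=(1-\beta^\top\Sigma\beta')^{-1}$. Hence
$$\mathbb E_0\Lambda^2=\mathbb E(1-r)^{-n},\qquad r=\beta^\top\Sigma\beta',$$
where $\beta,\beta'$ are independent draws. The variable $r$ is symmetric, and $|r|\le1/3$. With $w=\operatorname{artanh}r$,
$$\tfrac12\big[(1-r)^{-n}+(1+r)^{-n}\big]=(\cosh w)^n\cosh(nw)\le\cosh(2nw)\le\cosh(3nr).$$
Writing $M_i=\mathbb E\beta^{\otimes i}$, we have $\mathbb Er^i=\langle M_i,\Sigma^{\otimes i}M_i\rangle\le\kappa^i\,\mathbb E\langle\beta,\beta'\rangle^i$. Therefore
$$\mathbb E_0\Lambda^2\le\mathbb Ee^{3n\kappa\langle\beta,\beta'\rangle}=\mathbb E\big[\cosh(3n\kappa\mu^2)^{O_L}\big]\le\mathbb Ee^{\bar x_LO_L/2}\le e^{a/2}.\tag{12}$$
The last two steps use $\log\cosh t\le t\wedge t^2$ and (11). By the Cauchy–Schwarz inequality, a test of level $\alpha=e^{-a}$ has average power at most $(\alpha e^{a/2})^{1/2}=\alpha^{1/4}$. $\square$

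### 5.7 Proof of Theorem 4

The matrix $H$ has operator norm at most $\kappa$ and rank at most $2|\hat S|$. Under the ideal law of Section 5.5, given $\hat S$, the statistic $Q=(z^-)^\top Hz^--\operatorname{tr}H$ has mean $\theta^\top\Sigma\theta-(P\theta)^\top\Sigma(P\theta)$. Its variance is at most $4\kappa^2(|\hat S|+\|\theta\|^2)$. Theorem 1 and the density bound give, under the actual law,
$$\mathbb E\big[\,|Q-\theta^\top\Sigma\theta|\ \big|\ y\big]\le C\kappa(\rho_1+\|\theta\|).$$
Combining this with (10) and $\mathbb E|\chi/n-1|\le\sqrt{2/n}$ yields $\mathbb E|\hat\eta-\eta|\le C\kappa(\rho_1/n+n^{-1/2})$. The error is also at most one.

For the lower bound, take $a=1$ in Section 5.6. By (12), the mixture and the null are within total variation distance $\frac12(e^{1/2}-1)^{1/2}<\frac12$. Their values of $\eta$ are separated by $c\kappa^{-1}(\rho_1/n\wedge1)$. Le Cam's argument gives a risk of at least this order.

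Next take $\sigma=1$ and $\beta=t\,\Sigma_{11}^{-1/2}e_1$, with $t\in\{1,1+n^{-1/2}\}$. The Kullback–Leibler divergence is $1/2$, and the values of $\eta$ differ by at least $cn^{-1/2}$. This gives the remaining term. $\square$

### 5.8 Proof of Proposition 1

**Part 1.** Put $k=s/s_g$. By (6),
$$x_1=\log\Big(1+\frac d{s_g}(e^{1/s_g}-1)\Big)\asymp\ell,\qquad x_2=\log\Big(1+\frac bk(e^{x_1/k}-1)\Big).$$
For $M\ge1$ and $w\ge0$, the number $\log(1+M(e^w-1))$ lies between the maximum and the sum of $w$ and $\log(1+Mw)$. Thus
$$x_2\asymp\ell/k+\log(1+\zeta),\qquad \zeta=b\ell/k^2\ge\ell/k.$$
If $\zeta\le1$, both $\rho_1$ and the right side of (3) have order $s\sqrt\zeta$. If $\zeta>1$, both have order $s\ell/k+s\log(1+\zeta)$.

**Part 2.** Here $k_j\pi_j=1$ and $\pi_j\le1/2$, so (5) gives $x_j\le x_{j-1}\le1$. On $[0,1]$ we have $1/(2e)\le k_j\psi_{\pi_j}''\le e$. Hence $x_{j-1}-x_j\asymp x_j^2$, and so $1/x_j-1/x_{j-1}\asymp1$. It follows that $x_L\asymp1/L$.

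**Part 3.** We have $x_j=G(x_{j-1})$, where $G(x)=\log(1+(b/k)(e^{x/k}-1))$. This map is increasing and concave. It satisfies $G(x)=(b/k^2)x(1+O(x))$ near zero, and $G(x)/x\to1/k$ at infinity. If $b<k^2$, the iterates decay geometrically, and $x_L\asymp(b/k^2)^L=p/s^2$. If $b>k^2$, they converge to the unique positive fixed point of $G$. $\square$

## References

1. T. T. Cai, A. R. Zhang and Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. arXiv:1909.09851.
2. Z. Li, Y. Zhang and J. Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548.
3. Y. Zhang, Z. Li, S. Liu and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182.
4. S. Liu, Z. Li, Y. Zhang and J. Yin. Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.
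5. Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
6. O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.
7. Y. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
8. N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.
9. A. Carpentier, O. Collier, L. Comminges, A. B. Tsybakov and Y. Wang. Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. *Bernoulli*, 2022.
10. S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. *IEEE Trans. Inform. Theory*, 2024.
11. H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.*, 2021.
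12. C. Butucea and Y. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.
13. E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
14. L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.
15. M. S. Crouse, R. D. Nowak and R. G. Baraniuk. Wavelet-based statistical signal processing using hidden Markov models. *IEEE Trans. Signal Process.*, 1998.
16. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
17. G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.
18. G. Giacomin, H. Lacoin and F. L. Toninelli. Marginal relevance of disorder for pinning models. *Comm. Pure Appl. Math.*, 2010.
19. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
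20. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
21. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

## Appendix A: Technical Lemmas

**Lemma 4 (Stability of the flow).** Let $u$ and $\tilde u$ solve (4) with the same $a$ and with profiles $h$ and $\tilde h$. Suppose that $\tilde h(t)\le2h(t+\log2)$ for all $t>0$, and that $\tilde t_*\le t_*+\log2$. Then $\tilde u(\tilde t_*)\le8u(t_*)$.

**Proof.** The right side of (4) is increasing in $h$, Lipschitz in $u\ge0$, and homogeneous of degree one in $(u,h)$. Thus $2u(t+\log2)$ solves the equation with profile $2h(t+\log2)$, and its initial value is at least $a$. By comparison, $\tilde u(t)\le2u(t+\log2)$. Since $0\le u'\le u$, we have $u(\tilde t_*+\log2)\le4u(t_*)$. $\square$

**Lemma 5 (From a mean to a lower tail).** Let $\xi$ be a standard Gaussian vector, and let $Z$ be a finite convex function with $\mathbb Ee^{Z(\xi)}=1$. If $r=\mathbb P(Z(\xi+\theta)\le\lambda)$ lies in $(0,1)$, then
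$$\mathbb EZ(\xi+\theta/2)\le\lambda/2+3+\log(1/r).$$

**Proof.** Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [16] states that nonempty closed convex sets $A,B$ satisfy
$$\Phi^{-1}\Big(\mathbb P\big(\xi\in\tfrac{A+B}2\big)\Big)\ge\tfrac12\Phi^{-1}\big(\mathbb P(\xi\in A)\big)+\tfrac12\Phi^{-1}\big(\mathbb P(\xi\in B)\big).$$
Put $w=\Phi^{-1}(r)$ and $D(t)=-\log(1-\Phi(t))$. For real $t$, take
$$A=\{z:Z(z+\theta)\le\lambda\},\qquad B=\{z:Z(z)\le D(2t-w)\}.$$
By Markov's inequality, $B$ has Gaussian measure at least $\Phi(2t-w)$. Convexity of $Z$ and Ehrhard's inequality give
$$\mathbb P\Big(Z(\xi+\theta/2)\le\frac{\lambda+D(2t-w)}2\Big)\ge\Phi(t).$$
So $Z(\xi+\theta/2)$ is stochastically dominated by $(\lambda+D(2G-w))/2$, where $G\sim N(0,1)$.

For $t\ge0$, the tail $1-\Phi(t)$ is at least the normal density at $t+1$. Hence $D(t)\le2+\max(t,0)^2$ for all $t$. Taking expectations gives the bound $\lambda/2+3+\max(-w,0)^2/2$. The last term is at most $\log(1/r)$. $\square$

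**Lemma 6 (Gain from convexity).** Let $\pi\le1/2$, $x>0$ and $R\ge8/c_0$. Put $\psi=\psi_\pi$ and $\tau=x\wedge\log(1/\pi)$.

(a) If $Rx\ge100$, then $\psi(Rx-\tau-7)\ge R\psi(x)+5\pi(x\wedge1)$.

(b) If $Rx<100$, then $(1-4x)\psi(Rx)\ge R(1+c_0Rx)\psi(x)$.

**Proof.** (a) Let $o=\pi e^t/(1-\pi)$. If $t\le\log(1/\pi)$ or $t\le1$, then $o\le e$, and
$$\frac{\psi'(t)}{\psi'(t+1)}=\frac{1+eo}{e(1+o)}\le\frac{1+e^2}{e+e^2}<\frac56.\tag{13}$$

Suppose $x\ge1$, so that $\tau\ge\log2$, and put $r=\psi'(2x)\ge\pi$. By (13), $\psi'\le5r/6$ on $[0,\tau]$, so $rx\ge\psi(x)+r\tau/6$. The tangent line at $2x$ and the bound $\psi(2x)\ge2\psi(x)$ give
$$\psi(Rx-\tau-7)\ge R\psi(x)+r\Big(\frac{(R-2)\tau}6-\tau-7\Big)\ge R\psi(x)+5\pi.$$

Suppose $x<1$, so that $\tau<1$, and put $r=\psi'(2)\ge\pi$. By (13), $\psi(x)\le5rx/6$. The tangent line at $2$ gives
$$\psi(Rx-\tau-7)\ge r(Rx-10)\ge0.9\,rRx\ge R\psi(x)+5\pi x.$$

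(b) Put $w=Rx$. On $[0,100]$ we have $\psi''\ge\pi e^{-100}/2$. Since $(\psi(t)/t)'=t^{-2}\int_0^tr\psi''(r)\,dr$ and $x\le w/2$,
$$\frac{\psi(w)}w-\frac{\psi(x)}x\ge\frac{\pi e^{-100}w}8=4\pi c_0w.$$
Also $\psi(x)/x\le\pi e^x\le2\pi$. Hence $\psi(w)\ge R\psi(x)(1+2c_0w)$. Finally,
$$(1-4w/R)(1+2c_0w)\ge1+2c_0w-8w/R\ge1+c_0w.\qquad\square$$
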